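\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of the Eigenvalue Bounds\\ for the Preconditioned Augmented System\\ of an Interior Point--Proximal Method of Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Summary}
\begin{abstract}
Bergamaschi, Gondzio, Mart\'{\i}nez, Pearson and Pougkakiotis proposed a block-diagonal preconditioner for regularized interior point methods, obtained by dropping columns of the constraint matrix from the normal equations. Their main theorem encloses the spectrum of the preconditioned augmented system in two explicit intervals. We give a short, self-contained proof of this theorem, with the same hypotheses and endpoints. Each of the four endpoints comes from a one-line estimate of a single quadratic form. The proof needs no elimination in the eigenvalue equations, no quadratic equation, and no study of the monotonicity of its roots. It also shows how many eigenvalues each interval contains.
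\end{abstract}

\section{Introduction}

We are concerned with the linear systems that arise in solving the linear or convex quadratic programming problem
\begin{equation}\label{QP}
\min_x\ \Big(c^Tx+\frac12x^TQx\Big),\quad\text{s.t. } Ax=b,\ x\ge0,
\end{equation}
where $A\in\mathbb R^{m\times n}$ has arbitrary rank and $Q\in\mathbb R^{n\times n}$ is symmetric positive semidefinite.

Each step of the interior point--proximal method of multipliers (IP--PMM) for \eqref{QP} leads to a regularized saddle-point system. Bergamaschi et al.\ \cite{BGMPP} precondition it using the diagonal of its leading block and a sparsified normal equations matrix. Their main result, \cite[Theorem 3]{BGMPP}, locates the eigenvalues that govern the convergence of MINRES. Its proof relies on their bound for the normal equations, \cite[Theorem 1]{BGMPP}.

Eigenvalue intervals for saddle-point matrices have a long history; see \cite{RW,SW,AN}. The proof in \cite{BGMPP} sets aside an exceptional interval and eliminates one block of an eigenvector by means of a resolvent. This gives a quadratic equation for the eigenvalue, whose coefficients depend on three Rayleigh quotients. The endpoints are found by solving the equation and examining how each root varies with these quotients. The preconditioner was later extended in \cite{GPP}. Elimination followed by monotonicity of roots is also the method used in recent work on block-diagonal preconditioners, see \cite[Sections 2--3]{BMPP} and \cite[Theorem 4]{BB}. We are not aware of an earlier simplification of the proof of \cite[Theorem 3]{BGMPP}.

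Here we estimate the quadratic form of the system directly. Two observations make this short. First, the retained columns of $A$, together with the regularization term, contribute at most $1$ to the normalized form, and the dropped columns account for the rest of the upper bound. Second, the gap to the right of zero is visible on one explicit subspace.

The tools are classical. The outer estimates are perturbation bounds of Weyl type. In a similar spirit, \cite[Section 4.1]{BMPP} regards an inexact preconditioner as exact for a matrix with perturbed diagonal blocks; our perturbation lies in the off-diagonal blocks. The splitting into retained and dropped columns is used for the normal equations in \cite{BGMPP,GPP}. The gap to the left of zero is a standard property of quasi-definite matrices, see \cite{VV}. The subspace we use to the right of zero is built from the usual test vector of inf--sup stability theory, see \cite{Brezzi,HKLP}. Our contribution is to combine these tools so that the endpoints of \cite{BGMPP} come out directly.

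Section \ref{sec:framework} defines the matrices involved, Section \ref{sec:spectral} contains the proofs, and Section \ref{sec:conclusion} compares the argument with the original one.

\medskip\noindent\underline{\textbf{Notation:}}
We write $M^{(i,j)}$ for the entries of a matrix $M$, $\operatorname{diag}(M)$ for its diagonal part, and $\sigma_{\max}(M)$ for its largest singular value. The norm $\|\cdot\|$ is Euclidean, and $M\preceq N$ means that $N-M$ is positive semidefinite.

\section{Algorithmic Framework}\label{sec:framework}

We fix an arbitrary iteration of IP--PMM and omit its index. The iteration supplies a barrier parameter $\mu>0$, regularization parameters $\rho,\delta>0$, a dropping constant $C_E>0$, and a positive diagonal matrix $\Theta$. Set
\[
F=Q+\Theta^{-1}+\rho I_n,\qquad \tilde F=\operatorname{diag}(F),\qquad \tilde G=\tilde F^{-1}.
\]
Index $i$ is \emph{dropped} if $\tilde G^{(i,i)}<C_E\min\{\mu,1\}$, and \emph{retained} otherwise. Let $E$ be the matrix $\tilde G$ with its dropped diagonal entries replaced by zero. The normal equations matrix and its preconditioner are
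\[
\tilde M_{NE}=A\tilde GA^T+\delta I_m,\qquad P_{NE}=AEA^T+\delta I_m,
\]
and the augmented matrix and its preconditioner are
\[
M_{AS}=\begin{bmatrix}-F&A^T\\A&\delta I_m\end{bmatrix},\qquad
P_{AS}=\begin{bmatrix}\tilde F&0\\0&P_{NE}\end{bmatrix}.
\]
As in \cite{BGMPP}, we let $\alpha_F$ and $\beta_F$ be the smallest and largest eigenvalues of the positive definite matrix $\hat F=\tilde G^{1/2}F\tilde G^{1/2}$, and we put
\[
\beta_{NE}=\lambda_{\max}\big(P_{NE}^{-1}\tilde M_{NE}\big)=\max_{y\ne0}\frac{y^T\tilde M_{NE}\,y}{\|y\|_P^2},
\qquad\text{where }\|y\|_P^2=y^TP_{NE}\,y.
\]

\section{Spectral Analysis}\label{sec:spectral}

Apart from the Cauchy--Schwarz inequality, we use only the Courant--Fischer principle \cite[Section 4.2]{HJ}, in the following form. Let $M$ be symmetric and $P$ symmetric positive definite.
\begin{quote}
If $w^TMw\ge t$ for all $w$ with $w^TPw=1$ in a subspace of dimension $j$, then at least $j$ eigenvalues of $P^{-1}M$, counted with multiplicity, are $\ge t$. The same holds with both signs $\ge$ replaced by $\le$.
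\end{quote}

\subsection{Preconditioned normal equations}

To each $y\in\mathbb R^m$ we associate the vector
\[
u=\tilde G^{1/2}A^Ty=v+d,
\]
where $v$ is supported on the retained indices and $d$ on the dropped ones. The definitions of $P_{NE}$ and $\tilde M_{NE}$ then read
\begin{equation}\label{split}
\|y\|_P^2=\|v\|^2+\delta\|y\|^2,\qquad
y^T\tilde M_{NE}\,y=\|u\|^2+\delta\|y\|^2=\|y\|_P^2+\|d\|^2.
\end{equation}
The main proof needs only \eqref{split}. We first recover \cite[Theorem 1]{BGMPP}, by essentially its original argument, because it gives an explicit bound on $\beta_{NE}$.

\begin{theorem}\label{thm:NE}
The matrix $P_{NE}^{-1}\tilde M_{NE}$ acts as the identity on the nullspace of $A^T$, and all its eigenvalues lie in $\big[1,\ 1+C_E\,\mu\,\sigma_{\max}^2(A)/\delta\big]$.
\end{theorem}

\begin{proof}
If $A^Ty=0$, then $\tilde M_{NE}\,y=\delta y=P_{NE}\,y$. By \eqref{split}, an eigenvalue with eigenvector $y$ equals $1+\|d\|^2/\|y\|_P^2$. Here $\|y\|_P^2\ge\delta\|y\|^2$, and the dropping rule gives $\|d\|^2\le C_E\,\mu\,\|A^Ty\|^2$.
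\end{proof}

\subsection{Preconditioned augmented system}

The next statement is \cite[Theorem 3]{BGMPP}, with the number of eigenvalues in each interval added.

\begin{theorem}\label{thm:AS}
Of the $n+m$ eigenvalues of $P_{AS}^{-1}M_{AS}$, exactly $n$ lie in $I_-$ and $m$ lie in $I_+$, where
\[
I_-=\Big[-\beta_F-\sqrt{\beta_{NE}},\ -\alpha_F\Big],\qquad
I_+=\Big[\frac1{1+\beta_F},\ 1+\sqrt{\beta_{NE}-1}\Big].
\]
\end{theorem}

\begin{proof}
Write a vector of $\mathbb R^{n+m}$ as $w=(\tilde G^{1/2}x,\,y)$, normalized so that $w^TP_{AS}\,w=\|x\|^2+\|y\|_P^2=1$. The form to be estimated is
\[
r=w^TM_{AS}\,w=-x^T\hat Fx+2x^Tu+\delta\|y\|^2 .
\]

\emph{Outer endpoints.} By \eqref{split} and the definition of $\beta_{NE}$, we have $\|u\|\le\sqrt{\beta_{NE}}\,\|y\|_P$ and $\|d\|\le\sqrt{\beta_{NE}-1}\,\|y\|_P$. Since $2\|x\|\|y\|_P\le1$ and $2x^Tv\le\|x\|^2+\|v\|^2$, every such $w$ satisfies
\begin{align}
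r&\ge-\beta_F-2\|x\|\|u\|\ \ge\ -\beta_F-\sqrt{\beta_{NE}},\label{low}\\
r&\le\big(\|x\|^2+\|v\|^2+\delta\|y\|^2\big)+2\|x\|\|d\|\ \le\ 1+\sqrt{\beta_{NE}-1}.\label{up}
\end{align}

\emph{Inner endpoints.} On the $n$-dimensional subspace $y=0$,
\begin{equation}\label{neg}
r=-x^T\hat Fx\le-\alpha_F.
\end{equation}
Let $s=1/(1+\beta_F)$. On the $m$-dimensional subspace where $y$ is free and $x=su$, we have $2x^Tu=(1+\beta_F)\|x\|^2+s\|u\|^2$. Hence, by $s\le1$ and \eqref{split},
\begin{equation}\label{pos}
r\ge\|x\|^2+s\|u\|^2+\delta\|y\|^2\ \ge\ s\big(\|x\|^2+\|y\|_P^2\big)=s.
\end{equation}

By the Courant--Fischer principle, all eigenvalues obey the bounds in \eqref{low} and \eqref{up}, at least $n$ of them are $\le-\alpha_F<0$, and at least $m$ are $\ge s>0$. This accounts for all $n+m$ eigenvalues.
\end{proof}

The remarks below are not needed for Theorem \ref{thm:AS}. The first two show that the shorter argument gives up neither the generality nor the precision of the original one.

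\begin{remark}
The proof applies to any symmetric positive definite $\tilde F$ and any symmetric $P_{NE}$ with $\delta I_m\preceq P_{NE}\preceq\tilde M_{NE}$. Given $y$, choose $\theta\in[0,1]$ such that $\|y\|_P^2=\theta^2\|u\|^2+\delta\|y\|^2$, and set $v=\theta u$, $d=(1-\theta)u$. Since $\theta^2+(1-\theta)^2\le1$, the relations \eqref{split} hold with the last equality replaced by $\ge$. This is all that the proof of Theorem \ref{thm:AS} uses.
\end{remark}

\begin{remark}
On the way to $I_-$ and $I_+$, the proof in \cite{BGMPP} passes through the smaller intervals $[-\tau_1,-\alpha_F]$ and $[\tau_2,\tau_3]$. Their endpoints $\tau_1>\beta_F$ and $0<\tau_2<1\le\tau_3$ are determined by
\[
\tau_1(\tau_1-\beta_F)=\beta_{NE},\qquad \tau_2(\tau_2+\beta_F)=1,\qquad (\tau_3-1)(\tau_3+\alpha_F)=\beta_{NE}-1.
\]
These bounds also take one line each. Applying $2|x^Tu|\le t\|x\|^2+\|u\|^2/t$, first with $t=\tau_1-\beta_F$ and then with $t=\tau_3+\alpha_F\ge1$, gives
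\begin{align*}
r&\ge-\tau_1\|x\|^2-\frac{\beta_{NE}}{\tau_1-\beta_F}\|y\|_P^2=-\tau_1,\\
r&\le\tau_3\|x\|^2+\|y\|_P^2+\frac{\|d\|^2}{\tau_3+\alpha_F}\le\tau_3\big(\|x\|^2+\|y\|_P^2\big)=\tau_3.
\end{align*}
On the subspace $x=\tau_2u$ we have $2x^Tu=(\tau_2+\beta_F)\|x\|^2+\tau_2\|u\|^2$, so that
\[
r\ge\tau_2\|x\|^2+\tau_2\|u\|^2+\delta\|y\|^2\ge\tau_2.
\]
\end{remark}

\begin{remark}\label{rem:outliers}
The argument also bounds individual eigenvalues. Let $\nu_1\ge\dots\ge\nu_m$ be the eigenvalues of $P_{NE}^{-1}\tilde M_{NE}$, and let $0\le p<m$. Restrict $y$ to the span of $P_{NE}$-orthonormal eigenvectors for $\nu_{p+1},\dots,\nu_m$, and leave $x$ free. On this subspace of codimension $p$, the estimates \eqref{low} and \eqref{up} hold with $\nu_{p+1}$ in place of $\beta_{NE}$. Hence at most $p$ eigenvalues of $P_{AS}^{-1}M_{AS}$ lie below $-\beta_F-\sqrt{\nu_{p+1}}$, and at most $p$ lie above $1+\sqrt{\nu_{p+1}-1}$. In this sense, $p$ outliers for the normal equations cause at most $2p$ outliers for the augmented system.
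\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}

We have derived the main theorem of \cite{BGMPP} from the identities \eqref{split} and the four estimates \eqref{low}--\eqref{pos}. The exceptional interval, the resolvent, the three auxiliary Rayleigh quotients, the quadratic formula and the monotonicity arguments of the original proof are no longer needed. Neither is the theorem on the normal equations, and a rank-deficient $A$ requires no separate case. The proof also explains the upper endpoint $1+\sqrt{\beta_{NE}-1}$: the first term comes from the part of the system that the preconditioner retains, and the second is the norm of the scaled columns that it drops.

\end{document}
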